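# Gradient Descent for Low-Rank Matrix Approximation in Unitarily Invariant Norms

Claude

*Autonomous unpublished manuscript*

***Abstract*—The truncated singular value decomposition is optimal in every unitarily invariant norm. This paper asks whether an ideal gradient search on the complex Grassmann manifold finds an optimum in such a norm, assuming a singular value gap at the target rank. In every norm, the chordal distance to the dominant subspace is nonincreasing, and from chordal distance less than one the excess error is $O(1/t)$, with a constant that depends only on that distance. A random start succeeds with probability one if the error is twice continuously differentiable away from its minimizers, and also in the spectral norm if the leading singular values are distinct. The known proof for the Frobenius norm cannot be extended: for subspaces of dimension and codimension at least two, the Fubini-Study distance is monotone for all matrices only if the error is a multiple of the Frobenius error.**

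## I. Introduction

A best rank-$r$ approximation of a matrix is obtained by truncating its singular value decomposition (SVD). Eckart and Young proved this for the Frobenius norm [2], and Mirsky proved it for all unitarily invariant norms [3]. Pitaval, Dai and Tirkkonen [1] gave an algorithmic counterpart of the first theorem: an ideal gradient search on the Grassmann manifold almost surely finds the optimum. We ask for a counterpart of the second.

Their proof depends on the choice of a distance. All non-optimal stationary points lie in the set $\mathcal B$ of points at maximal Fubini-Study distance from the optimum, and this distance decreases along the search. The chordal distance also decreases, but is too weak for their argument. Changing the norm leaves the truncated SVD optimal and leaves both distances unchanged, so one may expect the same picture in every norm. Earlier results fall into three groups.

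Frobenius Norm: The result of [1] extends the rank-one analysis of [4]. A convergent flow on fixed-rank matrices is studied in [5], and determinant and chordal potentials are used for incremental subspace estimation in [6]. Closest to our quantitative result, Alimisis and Vandereycken [7] prove weak quasi-convexity of the squared Frobenius error with respect to the geodesic distance, and deduce rates that need no gap.

Other Objectives: Hauser and Eftekhari [8] show that a family of smooth symmetric functions of the projected data has no spurious local optima. The optimal subspaces for the spectral norm, which are generally not unique, are characterized in [9]. These works concern the objective rather than the gradient paths.

Saddle Avoidance: Smooth gradient methods avoid strict saddles from almost every start [10]. For nonsmooth objectives distinct paths can merge, so that argument does not apply, and results such as [11] add random perturbations to the steps.

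We show that the two distances exchange roles outside the Frobenius norm. The chordal distance is monotone in every norm and controls the error (Theorem 1). Up to reparametrization, it is the only continuously differentiable function of the principal angles that is monotone in every norm (Theorem 4). For $2\le r\le n-2$, monotonicity of the Fubini-Study distance characterizes the Frobenius error, and for every other error some matrix has failing starting points outside $\mathcal B$ (Theorem 3). A random start nevertheless succeeds for smooth errors, and for the spectral norm with distinct leading singular values (Theorem 2). For an invertible matrix with distinct singular values, this covers every Schatten norm from the nuclear to the spectral norm. To our knowledge, these are the first global convergence results for this search beyond the Frobenius norm.

The main tool is an inequality for Ky Fan sums, proved through resolvents. The spectral norm also requires an analysis of how paths merge when singular values of the residual collide.

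## II. Preliminaries on Manifolds

Let $1\le r<n$ and $m=n-r$. A point of the complex Grassmann manifold $\mathcal G_{n,r}$ is represented by $U\in\mathbb C^{n\times r}$ with orthonormal columns, or equivalently by an orthonormal complement $W\in\mathbb C^{n\times m}$. A tangent vector is an $n\times n$ matrix $\Delta=UU^H\Delta WW^H$, acting by
$$\dot W=\Delta W,\qquad \dot U=-\Delta^HU. \tag{1}$$
Its length is $\|\Delta\|_F$, which is the usual metric [12].

Fix a reference point $U_{\rm opt}$ with projector $\Pi=U_{\rm opt}U_{\rm opt}^H$. Let $\theta_1,\dots,\theta_r$ be the principal angles between $U$ and $U_{\rm opt}$, and let $\theta_{\max}$ be the largest. We use two distances.

1) The **chordal distance**: $d_{\rm CH}^2=\sum_i\sin^2\theta_i=\operatorname{Tr}[W^H\Pi W]$.

2) The **Fubini-Study distance**: $d_{\rm FS}=\arccos|\det[U_{\rm opt}^HU]|$.

The set $\mathcal B=\{d_{\rm FS}=\pi/2\}$ consists of the points where $\operatorname{span}W$ contains a nonzero vector of $\operatorname{range}\Pi$. Its complement is a coordinate chart diffeomorphic to $\mathbb C^{rm}$.

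We also use the following consequence of the center-stable manifold theorem [15, Thm. III.7], [10].

**(S)** *For a $C^1$ vector field on a manifold, the points whose trajectories converge to equilibria at which the linearization has an eigenvalue of positive real part form a null set.*

## III. Gradient Descent in a Unitarily Invariant Norm

### A. The Objective

Let $A\in\mathbb C^{n\times p}$. Appending zero columns if necessary, take $p\ge n$. (A norm extends to the padded matrices by applying its gauge function to the largest singular values.) Let $\sigma_1\ge\dots\ge\sigma_n$ be the singular values, and put $M=AA^H$ and $\lambda_i=\sigma_i^2$. **Throughout, we assume $\sigma_r>\sigma_{r+1}$**, and $U_{\rm opt}$ spans the dominant $r$-dimensional eigenspace of $M$.

In every unitarily invariant norm, $UU^HA$ is a best approximation with columns in $\operatorname{span}U$. Its error is
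$$f(U)=\Phi(s_1,\dots,s_m), \tag{2}$$
where $s_1\ge\dots\ge s_m$ are the singular values of $W^HA$. Here $\Phi$ is a symmetric gauge function, that is, a norm on $\mathbb R^m$ invariant under permutations and sign changes.

The numbers $\kappa_j=s_j^2$ are the *Ritz values* of $M$ on $\operatorname{span}W$. They have orthonormal *Ritz vectors* $y_j\in\operatorname{span}W$ with $y_i^HMy_j=\kappa_j\delta_{ij}$, and residuals
$$h_j=(M-\kappa_jI)y_j\in\operatorname{span}U.$$

### B. Global Minimizers

Interlacing gives $s_j\ge\sigma_{r+j}$, so the minimum of $f$ is $f^*=\Phi(\sigma_{r+1},\dots,\sigma_n)$. At an ordered nonnegative vector $s$, the function $\Phi$ has a subgradient $\gamma$ with
$$\gamma_1\ge\dots\ge\gamma_m\ge0,\qquad \sum_j\gamma_js_j=\Phi(s),\qquad \sum_j\gamma_jx_j\le\Phi(x)\quad\text{for all }x. \tag{3}$$
If $s\ne0$, then $\gamma_1>0$. Applying (3) at $(\sigma_{r+1},\dots,\sigma_n)$, when this vector is nonzero, shows that $s_1>\sigma_{r+1}$ implies $f>f^*$. The implication is trivial when the vector is zero. Since $s_1\ge\sigma_r$ on the compact set $\mathcal B$,
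$$\min_{\mathcal B}f>f^*. \tag{4}$$

### C. The Ideal Search

By norm duality, $f$ is a maximum of smooth functions with uniformly bounded Hessians, so it is semiconvex. From each point there is therefore a unique *gradient path*, defined for $t\ge0$, whose right derivative at every time is minus the subgradient of least norm. The path is Lipschitz and depends continuously on its starting point, and $f$ is nonincreasing along it. The least subgradient norm is lower semicontinuous. These facts are [14, §§1.3, 2.1] applied to $-f$. A point is *stationary* if zero is a subgradient.

By the subdifferential formula for unitarily invariant norms [13], the subgradients of $f$ are the matrices $\sum_j\gamma_jUU^HAv_jy_j^H$. Here $(W^Hy_j,v_j)$ run through the singular vector pairs of any SVD of $W^HA$, and $\gamma\in\partial\Phi(s)$ may be taken as in (3).

The terms with $s_j=0$ are orthogonal to the others, and setting their $\gamma_j$ to zero gives another subgradient. The velocity of the path therefore has the form
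$$\Delta=-\sum_jg_jh_jy_j^H,\qquad g_j=\gamma_j/s_j, \tag{5}$$
with $\gamma_j=g_j=0$ when $s_j=0$. For the Frobenius norm all the weights $g_j$ with $s_j>0$ are equal, and one recovers the paths of [1] up to a change of time.

## IV. Convergence Results

A starting point *succeeds* if its path converges to a global minimizer, and *fails* otherwise. Appendix A shows that every path converges to a stationary point.

### A. Arbitrary Norms

**Theorem 1.** *In every unitarily invariant norm, $d_{\rm CH}$ is nonincreasing along every gradient path. If its initial value is $d_0<1$, then the starting point succeeds, and*
$$\int_0^\infty(f(U(t))-f^*)\,dt\le\frac12\log\frac1{1-d_0^2},\qquad f(U(t))-f^*\le\frac1{2t}\log\frac1{1-d_0^2}. \tag{6}$$

*Proof:* The following inequality is proved in Appendix B.

**Lemma 1.** *For every direction $\Delta$ of the form (5),*
$$\nabla_\Delta d_{\rm CH}^2\le-2\cos^2\theta_{\max}\,(f-f^*). \tag{7}$$

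This gives monotonicity. Since $\cos^2\theta_{\max}\ge1-d_{\rm CH}^2$, it also gives $\frac{d}{dt}\log(1-d_{\rm CH}^2)\ge2(f-f^*)$ when $d_0<1$. Integration proves the first bound in (6). The second follows because $f$ is nonincreasing. ∎

Inequality (7) is a weak quasi-convexity property of the kind introduced for the Frobenius error in [7]. Taking $\Delta=0$ in it shows that *every stationary point outside $\mathcal B$ is a global minimizer*.

The radius one is sharp: exchanging the $r$th and $(r+1)$th singular vectors gives a non-optimal stationary point with $d_{\rm CH}=1$. The integral bound is attained when $n=2$, $r=1$ and $\sigma_2=0$.

For $r=1$, Theorem 1 applies to every point outside $\mathcal B$. For a uniform start, $1-d_0^2$ has the Beta$(1,n-1)$ law. The expected excess error is then at most $\frac1{2t}\sum_{k=1}^{n-1}\frac1k$ in every norm.

### B. Random Starting Points

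**Theorem 2.** *A uniformly random starting point succeeds with probability one in each of the following cases.*

*(a) The error $f$ is $C^2$ on $\{f>f^*\}$. This includes the Schatten $q$-norm for $2\le q<\infty$, and for $1\le q<2$ when $\operatorname{rank}A=n$.*

*(b) The norm is the spectral norm and $\sigma_1>\dots>\sigma_{r+1}$. In this case, almost surely,*
$$\lim_{t\to\infty}s_j(U(t))=\min\{s_j(U(0)),\sigma_{r+1}\},\qquad j=1,\dots,m. \tag{8}$$

*Proof:* Part (a) follows from (S) and the next lemma, proved in Appendix C.

**Lemma 2.** *In case (a), the Hessian of $f$ has a negative eigenvalue at every non-optimal stationary point.*

For $q\ge2$, the function $f^q$ is half the trace of $|x|^q$ evaluated at the Hermitian dilation of $W^HA$, so it is $C^2$ by [16]. If $\operatorname{rank}A=n$, then $W^HMW\succ0$ and $f$ is smooth for every finite $q$. Part (b) is proved in Appendix D. ∎

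By (8), the spectral-norm search clips the singular values of the initial residual at $\sigma_{r+1}$. Its limit is optimal, but need not be the truncated SVD.

### C. Characterization of the Frobenius Norm

**Theorem 3.** *Let $2\le r\le n-2$. The following statements are equivalent, where $A$ ranges over the $n\times n$ matrices with $\sigma_r>\sigma_{r+1}$.*

*(i) $\Phi$ is a multiple of the Euclidean norm.*

*(ii) For every $A$, $d_{\rm FS}$ is nonincreasing along every gradient path.*

*(iii) For every $A$, every starting point outside $\mathcal B$ succeeds.*

*Proof:* The implication (i)⇒(ii) is [1, Lemma 1], which states that $d_{\rm FS}$ decreases along the Frobenius search while $0<d_{\rm FS}<\pi/2$. Under (ii), a path starting outside $\mathcal B$ has its stationary limit outside $\mathcal B$, which gives (iii).

Assume (iii). By (4), a point succeeds exactly when its path enters the open set $\mathcal O=\{f<\min_{\mathcal B}f\}$.

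We claim that *every projective line in $\mathcal G_{n,r}$ contains a failing point*. Otherwise, by compactness, the flow would carry the whole line into $\mathcal O$ in finite time. Since $\mathcal O$ lies in the contractible set $\mathcal G_{n,r}\setminus\mathcal B$, the line would be null-homotopic. This is impossible, because the Kähler form has positive integral over it.

Now take $U$ such that $U_{\rm opt}^HU$ has rank $r-1$. Let $x$ span $\operatorname{span}W\cap\operatorname{range}\Pi$, and let $u$ span $\operatorname{span}U\cap\ker\Pi$. Write $U=(U'\ u)$. The subspaces $\operatorname{span}(U',\alpha u+\beta x)$ form a projective line, and
$$\det[U_{\rm opt}^H(U'\ \ \alpha u+\beta x)]$$
is a nonzero constant times $\beta$. The line thus meets $\mathcal B$ only at $U$, so $U$ fails by (iii).

Every later point of the path from $U$ also fails, and hence lies in $\mathcal B$. Differentiating $\det[U_{\rm opt}^HU(t)]=0$ at $t=0$ and using (1) gives
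$$u^H\Delta x=0. \tag{9}$$
The next lemma, proved in Appendix E, completes the proof.

**Lemma 3.** *If (9) holds for every $A$ at every such $U$, then $\Phi$ is a multiple of the Euclidean norm.* ∎

## V. Discussions

### A. Other Distances

One might hope to replace the Fubini-Study distance by another function of the principal angles. The spectral norm alone leaves only one choice. Let $\ell=\min(r,m)$, and let $\theta_1,\dots,\theta_\ell$ be the $\ell$ largest angles.

**Theorem 4.** *Let $\Psi$ be a symmetric $C^1$ function on $(0,1)^\ell$. Suppose that, for every $A$, the quantity $\Psi(\sin^2\theta_1,\dots,\sin^2\theta_\ell)$ is nonincreasing along the spectral-norm search wherever it is defined. Then it is a nondecreasing function of $d_{\rm CH}$.*

The proof is in Appendix F. In particular, the geodesic distance used in [7] can increase when $\ell\ge2$.

### B. Finite Steps

Lemma 1 also applies to geodesic steps of size $\alpha$ in any direction (5). Since $\|h_j\|\le\sigma_1s_j$, we have
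$$\|\Delta\|_F\le\Lambda:=\sigma_1\max_{\|x\|_2=1}\Phi(x).$$
Along a geodesic, $\ddot W=-W\dot W^H\dot W$, so the second derivative of $d_{\rm CH}^2$ is at most $2\|\Delta\|_F^2$. The successive distances therefore satisfy
$$d_{k+1}^2\le d_k^2-2\alpha(1-d_k^2)(f(U_k)-f^*)+\alpha^2\Lambda^2.$$

Let $d_0<1$, $\varepsilon>0$ and $\alpha=(1-d_0^2)\varepsilon/\Lambda^2$. While the excess error exceeds $\varepsilon$, each step lowers $d_k^2$ by at least $(1-d_0^2)^2\varepsilon^2/\Lambda^2$. In every norm, an $\varepsilon$-optimal iterate thus appears within $\Lambda^2d_0^2/((1-d_0^2)^2\varepsilon^2)$ steps.

## VI. Conclusion

Under a singular value gap, the chordal distance governs the gradient search in every unitarily invariant norm, and yields a common rate inside its unit ball. The Fubini-Study argument is specific to the Frobenius error when $2\le r\le n-2$. Almost sure convergence holds for smooth errors, and for the spectral norm with distinct leading singular values. For other nonsmooth errors, such as the intermediate Ky Fan norms, we have not proved almost sure convergence from outside the chordal unit ball.

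## Appendix

### A. Convergence to a Stationary Point

For a $C^1$ function $\psi$, equations (1) and (5) give
$$\frac d{dt}\operatorname{Tr}[\psi(W^HMW)]=-2\sum_jg_j\|h_j\|^2\psi'(\kappa_j). \tag{10}$$
For $\kappa$ between consecutive distinct eigenvalues $a<b$ of $M$, put $\omega(\kappa)=\sqrt{(\kappa-a)(b-\kappa)}$. Since $(M-aI)(M-bI)\succeq0$, we have $\|h_j\|\ge\omega(\kappa_j)$, which is Temple's inequality [17]. The integral of $1/\omega$ over each gap is $\pi$.

Choose $\psi_N$ with $\psi_N'=\min(N,1/\omega)$. The total decrease of $\operatorname{Tr}[\psi_N(W^HMW)]$ is at most $m(n-1)\pi$. By (10), the lower limit of its rate of decrease, as $N\to\infty$, is at least
$$2\sum_jg_j\|h_j\|\ge2\|\Delta\|_F.$$
Fatou's lemma shows that the path has finite length, so it converges. Its speed tends to zero along a sequence of times. By lower semicontinuity, the limit is stationary.

### B. Proof of Lemma 1

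Put $\chi_j=y_j^H\Pi(M-\kappa_jI)y_j$. Then
$$\nabla_\Delta d_{\rm CH}^2=-2\sum_jg_j\chi_j.$$
With $a_j=\|\Pi y_j\|^2$, we have
$$\chi_j=(1-a_j)\,y_j^H\Pi My_j-a_j\,y_j^H(I-\Pi)My_j\ge a_j(1-a_j)(\lambda_r-\lambda_{r+1})\ge0.$$
This proves (7) on $\mathcal B$. Assume now that $\beta=\cos^2\theta_{\max}>0$.

We will prove that, for every $k\le m$ and $u>0$,
$$\sum_{j\le k}\left(\frac u{\lambda_{r+j}+u}-\frac u{\kappa_j+u}\right)\le\frac1\beta\sum_{j\le k}\frac{\chi_j}{\kappa_j+u}. \tag{11}$$

*1) Inequality (11) implies the lemma.* Multiply (11) by $u^{-1/2}/\pi$ and integrate, using $\int_0^\infty u^{-1/2}(\kappa+u)^{-1}du=\pi/\sqrt\kappa$. Whenever $s_k>0$, this gives
$$\sum_{j\le k}(s_j-\sigma_{r+j})\le\frac1\beta\sum_{j\le k}\frac{\chi_j}{s_j}.$$
Multiply by $\gamma_k-\gamma_{k+1}\ge0$, with $\gamma_{m+1}=0$, and sum over $k$. By (3),
$$\sum_jg_j\chi_j\ge\beta\sum_j\gamma_j(s_j-\sigma_{r+j})\ge\beta(f-f^*).$$

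*2) Passing to the resolvent.* Let $Y=(y_1\ \cdots\ y_k)$, $N=u(M+uI)^{-1}$ and $\nu=u/(\lambda_r+u)$. The eigenvalues of $N$ lie in $(0,\nu]$ on $\operatorname{range}\Pi$, and in $[\nu,1]$ on $\ker\Pi$.

The vectors $(M+uI)^{1/2}y_j/\sqrt{\kappa_j+u}$, for $j\le k$, are the orthonormal columns of a matrix $V$. We have $\operatorname{span}N^{1/2}V=\operatorname{span}Y$, and
$$\operatorname{Tr}[V^HNV]=\sum_{j\le k}\frac u{\kappa_j+u},\qquad \operatorname{Tr}[V^H\Pi V]-\operatorname{Tr}[Y^H\Pi Y]=\sum_{j\le k}\frac{\chi_j}{\kappa_j+u}. \tag{12}$$

Multiply $V$ on the right by a unitary matrix so that $V^H\Pi V=S^2$, where $S=\operatorname{diag}(\sin\varphi_i)$ and $\varphi_1\ge\dots\ge\varphi_k$. Let $C=\operatorname{diag}(\cos\varphi_i)$. It is invertible because $(I-\Pi)Y$, and hence $(I-\Pi)V$, has full column rank.

The matrix $F=(I-\Pi)VC^{-1}$ has orthonormal columns in $\ker\Pi$. Put $B=F^HNF$, so that $\nu I\preceq B\preceq I$. Since $0\preceq V^H\Pi NV\preceq\nu S^2$, there is an upper triangular contraction $L$ such that
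$$V^H\Pi NV=\nu SL^HLS,\qquad V^H(I-\Pi)NV=CBC. \tag{13}$$
Ky Fan's minimum principle gives $\operatorname{Tr}B\ge\sum_{j\le k}u/(\lambda_{r+j}+u)$. The left side of (11) is therefore at most
$$\operatorname{Tr}B-\operatorname{Tr}[V^HNV]=\operatorname{Tr}[S^2B]-\nu\|LS\|_F^2. \tag{14}$$

*3) Comparing the angles.* Let $t_1\ge\dots\ge t_k$ be the eigenvalues of $Y^H\Pi Y$. They satisfy $t_i\le1-\beta$. Since $\operatorname{span}Y=\operatorname{span}N^{1/2}V$, the numbers $x_i=t_i/(1-t_i)$ are the generalized eigenvalues of the pair (13). Equivalently, they are the eigenvalues of
$$X=LSC^{-1}(\nu B^{-1})C^{-1}SL^H.$$
Both $L$ and $\nu B^{-1}$ are contractions. Hence $x_i\le\tan^2\varphi_i$, that is, $t_i\le\sin^2\varphi_i$. By (12), the right side of (11) is at least
$$\sum_i\frac{\sin^2\varphi_i-t_i}{1-t_i}=\operatorname{Tr}[S^2]-\sum_ix_i\cos^2\varphi_i\ge\operatorname{Tr}[S^2]-\operatorname{Tr}[C^2X]. \tag{15}$$
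The last step is the trace rearrangement inequality, since the $x_i$ decrease and the $\cos\varphi_i$ increase.

*4) Bounding the trace.* Put $\tilde L=CLC^{-1}$. Because $L$ is upper triangular, $\tilde L$ is the entrywise product of $L$ with the matrix
$$\left[e^{-|\log\cos\varphi_i-\log\cos\varphi_j|}\right]_{i,j}.$$
This matrix is positive semidefinite with unit diagonal. Schur's bound for entrywise products [18, §5.5] gives $\|\tilde L\|_2\le\|L\|_2\le1$. Also $|\tilde L_{ij}|\le|L_{ij}|$.

For $\nu\le b\le1$ we have $\nu/b\le\nu+1-b$, so $\nu B^{-1}\preceq\nu I+(I-B)$. Therefore
$$\operatorname{Tr}[C^2X]=\operatorname{Tr}[\tilde LS(\nu B^{-1})S\tilde L^H]\le\nu\|LS\|_F^2+\operatorname{Tr}[S^2(I-B)].$$
Thus (15) is at least (14), which proves (11). ∎

### C. Proof of Lemma 2

A non-optimal stationary point lies in $\mathcal B$, so $\kappa_1>\lambda_{r+1}$. Since $f$ is differentiable there, all its subgradients vanish. Any top Ritz vector can serve as $y_1$ in (5), and $g_1>0$. Hence every top Ritz vector is an eigenvector of $M$.

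Write $W=(Y\ W')$, where $Y$ spans the top Ritz space, of dimension $k$. Put $Q=M-\kappa_1I$. Then $QY=0$ and $W'^HQW'\prec0$, and $Q$ has at least $m$ negative eigenvalues. There is therefore an $n\times k$ matrix $Z$ with
$$W'^HQZ=0,\qquad Z^HQZ\prec0. \tag{16}$$

The subspace $\operatorname{span}(Y+\varepsilon Z,W')$ is at distance $O(\varepsilon)$ from $\operatorname{span}W$. On its unit vectors, the form $Q$ is at most $-c\varepsilon^2$ for some $c>0$. Its first $k$ Ritz values are thus at most $\kappa_1-c\varepsilon^2$. Since it contains $W'$, interlacing shows that none of the other Ritz values has increased.

Let $s^\varepsilon$ be the new singular values, with subgradient $\gamma^\varepsilon$ as in (3). Then
$$\Phi(s)-\Phi(s^\varepsilon)\ge\sum_j\gamma_j^\varepsilon(s_j-s_j^\varepsilon)\ge\gamma_1^\varepsilon(s_1-s_1^\varepsilon).$$
The factor $\gamma_1^\varepsilon\ge\Phi(s^\varepsilon)/\sum_js_j^\varepsilon$ is bounded away from zero. So $f$ decreases by at least a constant times $\varepsilon^2$, and the Hessian has a negative eigenvalue. ∎

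### D. Proof of Theorem 2(b)

Here $f=s_1$, and a point is optimal exactly when $\kappa_1=\lambda_{r+1}$. Let $\mathcal M_k$ be the set where $\kappa_1>\lambda_{r+1}$ and $\kappa_1$ has multiplicity exactly $k$ as a Ritz value. Such sets of constant multiplicity are standard in eigenvalue optimization [19].

*1) The search on $\mathcal M_k$.* Consider a group of Ritz values separated from the others, and let $Y$ be a smooth local orthonormal frame of its Ritz space. Put
$$K=Y^HMY,\qquad H=UU^HMY,\qquad \Gamma=H^HH.$$
Along a tangent vector $\Delta$, the identity $MY=YK+H$ gives
$$\dot K=H^H\Delta Y+Y^H\Delta^HH+K\Omega-\Omega K,\qquad \Omega=Y^H\dot Y=-\Omega^H. \tag{17}$$

At a point where $K=\kappa I$, a Hermitian matrix $G$ is orthogonal to the range of this differential exactly when $HG=0$. The kernel of $H$ corresponds to the eigenvectors of $M$ in $\operatorname{span}Y$. Thus $K$ is a submersion if $\kappa$ is not an eigenvalue of $M$. If $\kappa>\lambda_{r+1}$, then $\dim\ker H\le1$ by hypothesis, so the traceless part of $K$ is a submersion in any case. It follows that each $\mathcal M_k$ is a smooth manifold, and that multiple Ritz values above $\lambda_{r+1}$ occur only on a null set.

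On $\mathcal M_k$, take $Y$ to span the top Ritz space. The subgradients are $HGY^H/s_1$ with $G\succeq0$ and $\operatorname{Tr}G=1$. The one of least norm has $G=\operatorname{adj}\Gamma/\operatorname{Tr}[\operatorname{adj}\Gamma]$, because this choice makes $\Gamma G+G\Gamma$ scalar.

By (17), the resulting smooth field is tangent to $\mathcal M_k$, and so is the negative gradient of $f|_{\mathcal M_k}$. By uniqueness, the path follows this field until it leaves $\mathcal M_k$. By (10), the Ritz values $\kappa_{k+1},\dots,\kappa_m$ remain constant meanwhile.

Call a point *regular* if its Ritz values in $(\lambda_{r+1},\kappa_1)$ are simple and are not eigenvalues of $M$. For $i\le r$, the real-analytic function $\det[W^H(M-\lambda_iI)W]$ is nonzero at $U_{\rm opt}$. Hence almost every non-optimal point is a regular point of $\mathcal M_1$.

A failing path from a regular point of $\mathcal M_k$ does one of two things.

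- It stays in $\mathcal M_k$. Its limit is stationary, so the limiting $\kappa_1$ is an eigenvalue of $M$. By regularity this value differs from $\kappa_{k+1}$, so the limit lies in $\mathcal M_k$.
- It lands, when $\kappa_1$ reaches $\kappa_{k+1}$, at a failing regular point of $\mathcal M_{k+1}$ whose top Ritz value is not an eigenvalue of $M$.

Step 2 shows that the first case is null in $\mathcal M_k$. Step 3 shows that the points landing in a null subset of $\mathcal M_{k+1}$ form a null subset of $\mathcal M_k$. Descending induction on $k$ then proves almost sure success. Formula (8) follows because each Ritz value stays constant until $\kappa_1$ reaches it.

*2) Stationary points in $\mathcal M_k$.* At such a point, $\operatorname{span}Y$ contains a unit eigenvector $v=Ye$ of $M$. Write $W=(v\ Y'\ W')$, where $(v\ Y')$ spans the top Ritz space, and put $Q=M-\kappa_1I$. Choose $Z$ as in (16). Its $k$-dimensional span contains a vector $z\ne0$ with $Y'^HQz=0$. Put $c=-z^HQz>0$.

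On $\operatorname{span}(v+\varepsilon z,Y',W')$, the columns of $Y'$ remain Ritz vectors with value $\kappa_1$. The remaining Ritz vector of the top group tends to $v$. Testing its Ritz equation against $v+\varepsilon z$ shows that its value is $\kappa_1-c\varepsilon^2+o(\varepsilon^2)$. Thus
$$K=\kappa_1I-c\varepsilon^2ee^H+o(\varepsilon^2).$$

The range of the differential of $K$ is the orthogonal complement of $ee^H$, which contains $I-ee^H$. A displacement of size $O(\varepsilon^2)$ therefore gives $K=(\kappa_1-c\varepsilon^2)I+o(\varepsilon^2)$. A further displacement of size $o(\varepsilon^2)$ reaches $\mathcal M_k$, because the traceless part of $K$ is a submersion. So $f|_{\mathcal M_k}$ has a negative Hessian eigenvalue, and (S) applies on $\mathcal M_k$.

*3) Landing on $\mathcal M_{k+1}$.* Near a landing point, let $Y$ span the top $k+1$ Ritz vectors. Then $\Gamma\succ0$, and $K$ can be completed to local coordinates $(K,\xi)$. On $\mathcal M_k$,
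$$K=\nu I+\varepsilon(I-zz^H),\qquad \varepsilon>0,\quad \|z\|=1.$$
Thus $x=(\nu,\xi)$ gives coordinates on $\mathcal M_{k+1}$, and $(x,\varepsilon,[z])$, with $[z]\in\mathbb{CP}^k$, gives coordinates on $\mathcal M_k$.

Put $\rho=z^H\Gamma^{-1}z$ and $w=\Gamma^{-1}z/\rho-z$, so that $w\perp z$. The inverse of the compression of $\Gamma$ to $z^\perp$ is
$$G=\Gamma^{-1}-\Gamma^{-1}zz^H\Gamma^{-1}/\rho.$$
Up to a positive factor, the velocity is $-\frac12HGY^H$, which is smooth in $(x,\varepsilon,z)$ across $\varepsilon=0$. Since $\Gamma G=I-zz^H-zw^H$, equation (17) yields
$$\dot\nu=0,\qquad \dot\varepsilon=-1,\qquad \dot z=-\frac w{2\varepsilon}-\Omega z.$$
Multiplying the field by $\varepsilon$ gives a smooth system in a new time $\tau$:
$$x'=\varepsilon\,a(x,\varepsilon,z),\qquad \varepsilon'=-\varepsilon,\qquad z'=-\tfrac12w-\varepsilon\Omega z=:b(x,\varepsilon,z). \tag{18}$$
The landing point is $x_\infty=\lim_{\tau\to\infty}x(\tau)$, and $x-x_\infty=O(e^{-\tau})$.

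The direction $[z]$ also converges. After a further change of time with rate $1/(2\rho)$, and a rescaling, $z$ solves a linear system with matrix $-\Gamma_\infty^{-1}+E$, where $\|E\|$ is integrable. By Levinson's theorem [20, Thm. 1.3.1], such a system has a basis of solutions $e^{-\mu_it}(e_i+o(1))$, where $(\mu_i,e_i)$ is an eigenbasis of $\Gamma_\infty^{-1}$. Hence $[z]$ tends to an eigendirection $[z_\infty]$, and $(x_\infty,0,[z_\infty])$ is an equilibrium of (18).

The linearization there is block triangular, with diagonal blocks $0$, $-1$ and $\partial_zb$. The last block is self-adjoint, because $b(x,0,\cdot)$ is the gradient of a multiple of $\log\rho$. By (S), we may discard the trajectories whose limit has a positive eigenvalue.

Around each remaining equilibrium, choose coordinates and a convex neighborhood in which the symmetric part of $\partial_zb$ is at most $I/4$. Take two trajectories that stay in this neighborhood and start with the same $(\varepsilon_0,z_0)$. For a constant $C_0$, their differences satisfy
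$$|\delta x'|\le C_0\varepsilon_0e^{-\tau}(|\delta x|+|\delta z|),\qquad |\delta z|'\le\tfrac14|\delta z|+C_0|\delta x|.$$
As long as $|\delta x|\le2|\delta x(0)|$, the second inequality gives $|\delta z|\le8C_0e^{\tau/4}|\delta x(0)|$. The first then gives
$$|\delta x(\tau)-\delta x(0)|\le C_0\varepsilon_0\left(2+\tfrac{32}3C_0\right)|\delta x(0)|.$$
Shrink the neighborhood so that the factor on the right is at most $1/2$. The bound then holds for all $\tau$.

On each slice with $(\varepsilon_0,z_0)$ fixed, the landing map of the trajectories that stay in the neighborhood thus has a Lipschitz inverse. Preimages of null sets are null on each slice, and hence null in $\mathcal M_k$ by Fubini's theorem. Countably many such neighborhoods suffice. Every trajectory under consideration eventually stays in one of them, and the smooth flow on $\mathcal M_k$ pulls null sets back to null sets. ∎

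### E. Proof of Lemma 3

Let $s_1>\dots>s_m>0$ be a point where $\Phi$ is differentiable. Put $\kappa_j=s_j^2$ and $g_j=\partial_j\Phi(s)/s_j$, and fix $b\ge2$. We construct a matrix for which (9) forces $g_1=g_b$.

Let $K$ be $\operatorname{diag}(\kappa_1,\kappa_b)$ conjugated by a plane rotation through a small angle $\eta\ne0$. Then $K_{12}\neq0$. Define
$$\sin^2\varphi=\frac{\kappa_b}{2\kappa_1},\qquad \mu=\frac{K_{22}-\kappa_b/2}{\cos^2\varphi}.$$
On the first four coordinate vectors $e_1,\dots,e_4$, set
$$M=\begin{pmatrix}K_{11}&K_{12}/\sin\varphi\\K_{12}/\sin\varphi&\kappa_1\end{pmatrix}\oplus\begin{pmatrix}\mu&\eta\\\eta&\mu\end{pmatrix}.$$
Place $x=e_1$ and $w=\sin\varphi\,e_2+\cos\varphi\,e_3$ in $\operatorname{span}W$. The compression of $M$ to $(x,w)$ is $K$.

Complete $M$ with $m-2$ eigenvectors in $\operatorname{span}W$, having the eigenvalues $\kappa_j$ for $j\ne1,b$, and with $r-2$ eigenvectors in $\operatorname{span}U$, having eigenvalue $2\kappa_1$. As $\eta\to0$, the first block tends to $\kappa_1I$, and the second to $\mu_0I$ with $0<\mu_0<\kappa_b$.

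For small $\eta$, therefore, $M\succ0$ and its dominant subspace is spanned by $e_1$, $e_2$ and the last $r-2$ eigenvectors. Take $A=M^{1/2}$. Then $U_{\rm opt}^HU$ has rank $r-1$, with $x=e_1$ and $u=e_4$.

We have $u^HMx=0$ and $u^HMw=\eta\cos\varphi$. With $G=\sum_jg_jy_jy_j^H$, formula (5) gives
$$u^H\Delta x=-u^HMGx=-\eta\cos\varphi\,K_{12}\,\frac{g_1-g_b}{\kappa_1-\kappa_b}.$$
So (9) implies $g_1=g_b$.

By symmetry, $\nabla\Phi(s)$ is parallel to $s$ almost everywhere. By homogeneity, the locally Lipschitz function $\Phi(s)/\|s\|_2$ then has zero gradient almost everywhere. It is therefore constant on the connected set $\mathbb R^m\setminus\{0\}$. ∎

### F. Proof of Theorem 4

Fix distinct $a_i=\sin^2\theta_i\in(0,1)$, and put $S=\operatorname{diag}(\sin\theta_i)$ and $C=\operatorname{diag}(\cos\theta_i)$. On $\mathbb C^\ell\oplus\mathbb C^\ell$, take
$$W=\begin{pmatrix}S\\C\end{pmatrix},\qquad U=\begin{pmatrix}C\\-S\end{pmatrix}.$$
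Let $y=(1,\dots,1)^T/\sqrt\ell$, and let $v\in\mathbb R^\ell$ satisfy $v^Ty>0$. For small $\eta>0$, put $Q_2=vv^T+\eta I$ and $Q_1=Q_2+\eta yy^T$. Set
$$M=(\tau I+S^{-1}Q_1S^{-1})\oplus(\tau I-C^{-1}Q_2C^{-1}),$$
where $\tau$ is fixed and large enough that $M\succ0$. If $r>m$, add $r-m$ eigenvectors with eigenvalue $2\tau$ to $U$. If $m>r$, add $m-r$ null vectors to $W$. These added vectors play no further role.

The first summand belongs to the dominant subspace and the second to its complement. Hence $W^H\Pi W=S^2$ and $W^H\Pi U=SC$. Also $W^HMW=\tau I+\eta yy^T$, so the top Ritz value is simple, with Ritz vector $Wy$. Finally,
$$U^HMW=CS^{-1}Q_1+SC^{-1}Q_2\longrightarrow(SC)^{-1}vv^T\qquad(\eta\to0).$$

By (5), the initial derivative of $W^H\Pi W$ tends to $-(v^Ty)(vy^T+yv^T)/\sqrt\tau$. Its diagonal entries are the derivatives of the simple eigenvalues $a_i$, so
$$\dot a_i\longrightarrow-\frac{2(v^Ty)}{\sqrt{\ell\tau}}\,v_i.$$
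Monotonicity therefore gives $\sum_iv_i\,\partial_i\Psi(a)\ge0$ whenever $\sum_iv_i>0$. Thus $\nabla\Psi(a)$ is a nonnegative multiple of $(1,\dots,1)$. By continuity this holds on the whole cube, so $\Psi$ is a nondecreasing function of $\sum_ia_i=d_{\rm CH}^2$. ∎
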